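\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}

\title{The Optimal Smoothness of Exact Penalty Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth an exact penalty function can be. Suppose that the constraints satisfy an error bound of order
$\theta\in(0,1]$, and that the penalty function is a continuous expression in the current point, the derivatives of the
data up to order $k$ at this point, and any number of additional variables. We prove that the best smoothness that can
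be guaranteed is exactly $(k+1)\theta$. In particular, under metric subregularity the class $C^{k,1}$ is always
attainable, while $C^{k+1}$ is not, even for two inequalities in the plane satisfying the Mangasarian--Fromovitz
condition. For nonlinear and semidefinite programs with a unique solution and a subdifferentiable optimal value
function, we also show that a stable exact penalty function of some order $k$ and class $C^{k+1}$ exists if and only if
the linear independence (nondegeneracy) condition holds.
\end{abstract}

\section{Introduction}

Exact penalization replaces a constrained problem by the minimization of a single function with the same solutions.
For the problem of minimizing $f(x)$ subject to $g(x)=0$, the classical choice is $f+\lambda|g|$. It is exact under a
very weak assumption, calmness \cite{Burke}, but it is not differentiable. Bertsekas \cite{Bertsekas} showed that this
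is unavoidable for penalty terms that depend only on the values of the constraints. Two ways around this obstacle have
been developed.

Huyer and Neumaier \cite{HN} introduced an additional variable. In its simplest form their function is
\begin{equation}\label{HNfun}
  f(x)+\frac{|g(x)|^2}{\mu}+\lambda\mu,\qquad \mu>0.
\end{equation}
Dolgopolik \cite{D1} characterized the exactness of such functions by the calmness from below of an optimal value
function, and proved exactness under metric subregularity. He later showed that \eqref{HNfun} is exact precisely when
the classical penalty function is exact \cite{D2}. However, the minimizers of \eqref{HNfun} lie on the boundary $\mu=0$,
where the function is singular.

The second way, due to Fletcher \cite{Fletcher} and Di Pillo and Grippo \cite{DG}, is to include derivatives of $f$ and
$g$ in the penalty function. The resulting functions are smooth at the solution as well. Their theory for general
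nonconvex problems has been extended considerably \cite{Lucidi,AFS,Estrin,D3}, but as far as we know the published
results rely on the linear independence constraint qualification (LICQ), on its conic version, or on a close
substitute.

This leaves a basic question. How much smoothness at the solution can be had under the weak assumptions of \cite{D1},
if both additional variables and derivatives are allowed? The aim of this article is to answer it. With derivatives up
to order $k$ and an error bound of order $\theta$, the optimal smoothness is
\[
  s=(k+1)\theta ,
\]
and additional variables do not increase it. The function $f+\lambda|g|$ corresponds to $k=0$ and $\theta=1$, and the
fractional penalties of \cite{LPR} correspond to $k=0$ and $\theta<1$. Under metric subregularity, second derivatives
give an exact penalty function with a locally Lipschitz Hessian, whereas first derivatives cannot guarantee a
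continuous Hessian. We also prove that LICQ is precisely the condition under which the bound can be exceeded in a
stable way.

As in \cite{D1}, the main tool is the optimal value function. There, exactness is shown to bound this function from
below. We show that smoothness bounds its second differences from above. The underlying principle, that regularity
along generating vector fields gives regularity along their commutators, goes back to H\"ormander \cite{Hormander};
see \cite{ALD} for a related result on Carnot groups. Our construction adapts Whitney's extension method \cite{Whitney}
to the space of Taylor polynomials. It inserts a smooth function between two envelopes, in the spirit of Ilmanen's
lemma \cite{FZ}. Envelopes built from Taylor models are studied in \cite{KA}.

Section~\ref{SecQuestion} contains the definitions. Section~\ref{SecValue} relates smoothness to the optimal value
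function and characterizes LICQ. In Section~\ref{SecLimit} we prove that the smoothness $(k+1)\theta$ cannot be
exceeded, and in Section~\ref{SecConstr} we attain it.

\section{How Smooth Can an Exact Penalty Function Be?}\label{SecQuestion}

Let $A\subset\R^n$ be compact, $K\subset\R^m$ be closed, and $G=(f,g)\in C^\infty(\R^n,\R^{1+m})$. We consider the problem
\[
  \min f(x)\quad\text{subject to}\quad g(x)\in K,\quad x\in A. \eqno{(\mathcal P)}
\]
Its feasible set $\Omega$ is assumed to be nonempty, and its optimal value is denoted by $f^*$. The \emph{optimal value
function} is
\[
  h(p)=\inf\{f(x)\mid x\in A,\ g(x)+p\in K\},\qquad p\in\R^m .
\]
Norms are Euclidean. Spaces of smooth functions carry the topology of uniform convergence of derivatives on compact
sets. Let $\mathcal T_k$ be the space of polynomial maps $\R^n\to\R^{1+m}$ of degree at most $k$, and let
$T_xG\in\mathcal T_k$ be the Taylor polynomial of $G$ at $x$.

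\begin{definition}
A \emph{formula of order $k$} with $l\ge0$ additional variables is a function
$\Psi\colon\R^n\times\mathcal T_k\times\R^l\to(-\infty,+\infty]$. It may depend on $A$ and $K$, but not on $G$. It
generates the \emph{penalty function}
\[
  F[G](x,\mu)=\Psi(x,T_xG,\mu).
\]
This function is \emph{exact} if its minimum on $A\times\R^l$ is attained and equals $f^*$, and the $x$-components of
its global minimizers on this set are precisely the globally optimal solutions of $(\mathcal P)$.
\end{definition}

The penalty parameter is regarded as a part of the formula. Thus a penalty method provides a sequence of formulas, say
for $\lambda=1,2,\dots$, and it succeeds on a given problem if one of them is exact.

\begin{definition}
Let $s=r+\alpha$, where $r\ge0$ is an integer and $0<\alpha\le1$. A function \emph{has smoothness $s$} on an open set if
it is $r$ times continuously differentiable there and its $r$-th derivative is locally $\alpha$-H\"older. It is
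\emph{smoother than $s$} if it has some smoothness $s'>s$, or if $s$ is an integer and the function is $s$ times
continuously differentiable.
\end{definition}

So smoothness $k+1$ means $C^{k,1}$, and smoother than $k+1$ means $C^{k+1}$. We write
$\Delta_\tau\phi(x)=\phi(x+\tau)-\phi(x)$, acting on the first variable when there are several. If $s\le k+1$ and $F$ is
smoother than $s$, then
\begin{equation}\label{littleo}
  \Delta_\tau^{k+2}F=o(\tau^s)\quad\text{as }\tau\to+0,\text{ uniformly on compact sets.}
\end{equation}

The constraints satisfy an \emph{error bound of order} $\theta\in(0,1]$ if, for some $C$,
\begin{equation}\label{EB}
  \dist(x,\Omega)\le C\dist(g(x),K)^\theta\qquad\forall x\in A.
\end{equation}
Since $A$ is compact, the case $\theta=1$ amounts to metric subregularity with respect to $A$ at every feasible point.
As $f$ is Lipschitz on $A$, \eqref{EB} implies that for some $\sigma$
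\begin{equation}\label{calm}
  h(p)\ge h(0)-\sigma|p|^\theta\qquad\forall p\in\R^m .
\end{equation}
In the language of \cite{D1}, this is $\beta$-calmness from below with $\beta(t)=t^\theta$.

The exponent $(k+1)\theta$ has a simple informal explanation. A Taylor polynomial of degree $k$ predicts the constraints
at distance $\delta$ with an error of order $\delta^{k+1}$. Such an error can change the optimal value by
$\delta^{(k+1)\theta}$. The next sections show that this uncertainty is the only obstacle to smoothness, and that it
cannot be avoided.

\section{Smoothness of a Penalty Function and the Optimal Value Function}\label{SecValue}

We first show that smoothness in $x$, valid for a family of problems, forces a formula to be regular with respect to the
values of the constraints.

Let $\Pi$ be the space of real polynomials in one variable of degree at most $k$. Numbers are identified with constant
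polynomials. Put $e_x(y)=(y-x)^{k+1}$. For $\xi=(x,q)\in\R\times\Pi$ and a function $\Phi$ on $\R\times\Pi$ define
\[
  S_\gamma^\tau\xi=\big(x+\tau,\ q+\gamma(e_x-e_{x+\tau})\big),\qquad
  D_\gamma^\tau\Phi(\xi)=\sum_{j=0}^{k+2}(-1)^j\binom{k+2}{j}\Phi(S_\gamma^{j\tau}\xi).
\]
If $b=q+\gamma e_x$, then $S_\gamma^\tau\xi=(x+\tau,T_{x+\tau}b)$. Hence $D_\gamma^\tau\Phi(\xi)$ equals, up to sign, the
difference $\Delta_\tau^{k+2}$ of the function $y\mapsto\Phi(y,T_yb)$ at $x$.

\begin{lemma}\label{LemTransfer}
Let $0<\theta\le1$ and $s=(k+1)\theta$. Let $\Phi$ be a real function defined near $(x_0,0)$ such that
$\phi(p)=\Phi(x_0,p)$ is continuous for small $p\in\R$. Suppose that $\gamma_0,\tau_0>0$ and $N\ge\eta>0$, and that for all
$\xi$ near $(x_0,0)$ and all $\tau\in(0,\tau_0]$
\begin{equation}\label{twobounds}
  |D_\gamma^\tau\Phi(\xi)|\le N\tau^s\quad\text{for }|\gamma|\le\gamma_0,\qquad |D_0^\tau\Phi(\xi)|\le\eta\tau^s .
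\end{equation}
Then, with a constant $C_k$ depending only on $k$,
\begin{equation}\label{transfer}
  \limsup_{p\to0}\frac{|\phi(p)+\phi(-p)-2\phi(0)|}{|p|^\theta}\le C_k\,\gamma_0^{-\theta}N^{\frac1{k+1}}\eta^{\frac k{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $x_0=0$. All constants $C$ below depend only on $k$. Put $r=k+2$, $c_j=(-1)^{j+1}\binom rj$ and
$\kappa=(\eta/N)^{1/s}\le1$. By \eqref{twobounds}, for small $\delta>0$ each of the sums
\[
  \sum_{j=1}^r c_j\Phi(S_\gamma^{j\kappa\delta}\xi)\quad(|\gamma|\le\gamma_0),\qquad\sum_{j=1}^r c_j\Phi(S_0^{j\delta}\xi)
\]
differs from $\Phi(\xi)$ by at most $\eta\delta^s$. Start from $\xi=(0,u)$ with a small $u\in\R$. Substitute these two
approximations alternately, $k+1$ times each, using $\gamma=\gamma_i$ in the $i$-th substitution of the first one. All
points that occur lie within $O(\delta)$ of $(0,u)$. We obtain
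\begin{equation}\label{expansion}
  \Big|\phi(u)-\sum_{\iota=1}^{J}C_\iota\,\Phi(x_\iota,u+\Lambda_\iota\vec\gamma)\Big|\le C\eta\delta^s
  \qquad\forall\vec\gamma\in[-\gamma_0,\gamma_0]^{k+1}.
\end{equation}
Here $J=r^{2k+2}$, the numbers $C_\iota$ and $x_\iota$ do not depend on $u$ or $\vec\gamma=(\gamma_1,\dots,\gamma_{k+1})$, and
\[
  (\Lambda_\iota\vec\gamma)(y)=(k+1)\sum_{i=1}^{k+1}\gamma_i\int_{I_i}(y-z)^k\,dz .
\]
The intervals $I_i$ depend on $\iota$. They lie in $[0,C\delta]$, have lengths at least $\kappa\delta$, and are separated by
gaps of length at least $\delta$.

Let $p$ be a constant. The equation $\Lambda_\iota\vec\gamma=p$ means that $\sum_i\gamma_i\int_{I_i}(z/\delta)^j\,dz$ vanishes
for $0\le j<k$ and equals $(-1)^kp/((k+1)\delta^k)$ for $j=k$. Take $\gamma_i|I_i|$ as the unknowns. The entries of the matrix
of this system are the mean values of $(z/\delta)^j$ over $I_i$, so they are bounded by $C$. Its determinant is a mean
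value of Vandermonde determinants whose nodes increase by at least one, so it is at least one. Hence there is a solution
$\vec\gamma^{\,\iota}$ with
\[
  \|\vec\gamma^{\,\iota}\|_\infty\le C_1|p|/(\kappa\delta^{k+1}),\qquad C_1=C_1(k).
\]
For small $p>0$ define $\delta$ by $\gamma_0\kappa\delta^{k+1}=JC_1p$. Then every sum of distinct vectors
$\vec\gamma^{\,\iota}$ lies in $[-\gamma_0,\gamma_0]^{k+1}$.

We now use a classical elimination device from the theory of functional equations (see \cite{Szek}). The $\iota$-th term
in \eqref{expansion} is invariant under the shift $(u,\vec\gamma)\mapsto(u+p,\vec\gamma-\vec\gamma^{\,\iota})$. Apply the
product of the $J$ commuting difference operators given by these shifts, and evaluate at $(u,0)$. The whole sum
disappears, and for all small $u$ and $p>0$ we get
\[
  |\Delta_p^J\phi(u)|\le 2^JC\eta\delta^s\le Mp^\theta,\qquad
  M=C\eta(\gamma_0\kappa)^{-\theta}=C\gamma_0^{-\theta}N^{\frac1{k+1}}\eta^{\frac k{k+1}} .
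\]
Let $\omega_j$ be the $j$-th modulus of smoothness of $\phi$ on a small compact interval $I$ centred at zero. Marchaud's
inequality \cite[Ch.~2, Theorem~8.1]{DL} states that
\[
  \omega_2(t)\le Ct^2\Big(\int_t^{|I|}\frac{\omega_J(v)}{v^3}\,dv+\frac{\max_I|\phi|}{|I|^2}\Big).
\]
Since $\omega_J(v)\le Mv^\theta$, this gives $\omega_2(t)\le CMt^\theta+O(t^2)$, and \eqref{transfer} follows.
\end{proof}

Our first application concerns formulas that tolerate small errors in the data. Recall that the penalty parameter is
fixed.

\begin{definition}
A formula is \emph{stable of class $C^r$} at $G$ if there are an open neighbourhood $\mathcal U$ of $G$ in $C^\infty$ and an
open set $W\subset\R^n\times\R^l$ with two properties. First, for each $G'\in\mathcal U$ the function $F[G']$ is exact for
the problem with data $G'$, and its global minimizers on $A\times\R^l$ lie in $W$. Second, the map $G'\mapsto F[G']$ is
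continuous from $\mathcal U$ to $C^r(W)$.
\end{definition}

\begin{proposition}\label{PrpValue}
If a formula of order $k$ is stable of class $C^{k+1}$ at $G$, then
\[
  \limsup_{t\to0}\frac{h(tw)+h(-tw)-2h(0)}{|t|}\le0\qquad\forall w\in\R^m .
\]
\end{proposition}

\begin{proof}
Let $(x^*,\mu^*)$ be a global minimizer of $F[G]$, and let $x(t)$ be the point $x^*$ with its first coordinate replaced by
$t$. For a polynomial $b$ in one variable of degree at most $k+1$ put $G_b(x)=G(x)+(0,b(x_1)w)$. Define
$\Phi(t,q)=F[G_q](x(t),\mu^*)$ for $q\in\Pi$. Since the formula has order $k$,
\[
  \Phi(t,T_tb)=F[G_b](x(t),\mu^*).
\]
As $b$ ranges over a small closed ball, the functions $F[G_b]$ form a compact subset of $C^{k+1}(W)$. Their derivatives of
order $k+1$ are therefore equicontinuous near $(x^*,\mu^*)$. Hence Lemma~\ref{LemTransfer} applies at $(x_1^*,0)$ with
$\theta=1$, a fixed $\gamma_0$, and arbitrarily small $N=\eta$. Thus $\phi(t)=F[G+(0,tw)](x^*,\mu^*)$ satisfies
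$\phi(t)+\phi(-t)-2\phi(0)=o(t)$. By exactness, $h(tw)\le\phi(t)$ for small $t$, and $h(0)=\phi(0)$.
\end{proof}

Suppose now that $K$ is a product of sets each of which is $\{0\}$ or a cone of negative semidefinite matrices. Matrices
of size one give ordinary inequalities. Let $N_K$ denote the normal cone. A feasible point $x^*$ is \emph{nondegenerate}
if
\[
  \ker Dg(x^*)^T\cap\spn N_K(g(x^*))=\{0\}.
\]
For equality and inequality constraints this is LICQ.

\begin{theorem}\label{ThmLICQ}
Let $K$ be as above, and let $(\mathcal P)$ have a unique solution $x^*$, with $x^*\in\interior A$. Suppose that for some
$v\in\R^m$
\begin{equation}\label{subgrad}
  h(p)\ge h(0)+\langle v,p\rangle+o(|p|).
\end{equation}
Then the following statements are equivalent:
\begin{enumerate}
\item for some $k$ there is a formula of order $k$ that is stable of class $C^{k+1}$ at $G$;
\item the point $x^*$ is nondegenerate;
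\item there is a formula of order one that is stable of class $C^\infty$ at $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, 3 implies 1.

$1\Rightarrow2$. Put $u^*=g(x^*)$. Suppose that a unit vector $\nu\in\spn N_K(u^*)$ satisfies $Dg(x^*)^T\nu=0$. Then
$|\langle\nu,g(x)-u^*\rangle|\le C|x-x^*|^2$ on $A$. A large multiple $\nu_0$ of a relative interior point of $N_K(u^*)$
satisfies $\nu_0\pm\nu\in N_K(u^*)$. Therefore
\[
  \langle\nu_0,u^*-u\rangle\ge|\langle\nu,u-u^*\rangle|\qquad\forall u\in K.
\]
Replace the objective by
\[
  \tilde f(x)=f(x)+\varepsilon\big(C|x-x^*|^2+\langle\nu_0,u^*-g(x)\rangle\big),
\]
where $\varepsilon>0$ is so small that the formula remains stable. Let $\tilde h$ be the new optimal value function. If
$x\in A$ and $u=g(x)+t\nu\in K$, then
\[
  \langle\nu_0,u^*-g(x)\rangle=\langle\nu_0,u^*-u\rangle+t\langle\nu_0,\nu\rangle\ge|t|-C|x-x^*|^2+t\langle\nu_0,\nu\rangle .
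\]
Hence $\tilde h(t\nu)\ge h(t\nu)+\varepsilon|t|+\varepsilon t\langle\nu_0,\nu\rangle$. Since $\tilde f(x^*)=f^*$, we also have
$\tilde h(0)=h(0)$. With \eqref{subgrad} this yields
\[
  \tilde h(t\nu)+\tilde h(-t\nu)-2\tilde h(0)\ge2\varepsilon|t|+o(t),
\]
which contradicts Proposition~\ref{PrpValue}.

$2\Rightarrow3$. We use a variant of the function of Di Pillo and Grippo \cite{DG}. Write $K$ as the image of the proper
map $\pi$ that equals $-RR^T$, with a square matrix $R$, in each matrix block and zero in the remaining blocks. One has
$\ker D\pi(R)^T=\spn N_K(\pi(R))$; in a matrix block both sides equal $\{Y=Y^T\mid YR=0\}$. Put $y=(x,R)$ and
$\hat g(y)=g(x)-\pi(R)$. By nondegeneracy, $D\hat g$ is surjective on the compact set $Z=\{y\mid x=x^*,\ \hat g(y)=0\}$.
Define
\[
  \mathcal L(y,\nu)=f(x)+\langle\nu,\hat g(y)\rangle,\qquad
  F=\mathcal L+|\nabla_y\mathcal L|^2+\lambda(1+|\nu|^2)|\hat g|^2 .
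\]
This is a formula of order one with the additional variables $(R,\nu)$, and $F$ depends continuously on the data in
$C^\infty$. It remains to prove exactness. Below, $f$, $\hat g$ and $f^*$ refer to data close to $G$, while $Z$ is fixed.

By the Lyusternik--Graves theorem, which is uniform under small $C^1$ perturbations \cite{DR}, there are a bounded
neighbourhood $U$ of $Z$ and $\kappa>0$ with the following property. For all data close to $G$ and all $y\in U$, one has
$x\in\interior A$, the map $D\hat g(y)$ is surjective, and there is $y'=(x',R')$ with $x'\in A$, $\hat g(y')=0$ and
$|y'-y|\le\kappa|\hat g(y)|$. In particular, the optimal value is upper semicontinuous in the data at $G$. Since $A$ is
compact, $\pi$ is proper and $x^*$ is the only solution, it follows that
\[
  \{y\mid x\in A,\ f(x)+\lambda|\hat g(y)|^2\le f^*+1/(4\lambda)\}\subset U
\]
for all large $\lambda$ and all data close enough to $G$.

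Let $x\in A$ and $F(y,\nu)\le f^*$. As $F\ge f+\lambda|\hat g|^2-1/(4\lambda)$, we have $y\in U$. Taylor's formula gives, for
large $\lambda$,
\[
  f^*\le\mathcal L(y',\nu)\le\mathcal L(y,\nu)+\kappa|\nabla_y\mathcal L||\hat g|+C(1+|\nu|)|\hat g|^2\le F(y,\nu)-|\hat g(y)|^2 .
\]
Hence $\hat g(y)=0$, $F(y,\nu)=f^*$ and $f(x)\le f^*$, so $x$ is a solution. Conversely, let $x$ be a solution and
$\hat g(y)=0$. Then $y\in U$, so Lagrange's rule gives $\nu$ with $\nabla_y\mathcal L=0$. For this $\nu$ one has
$F(y,\nu)=f^*$.
\end{proof}

\begin{remark}
Condition \eqref{subgrad} holds for convex problems that have a Lagrange multiplier. In nonlinear programming it also
follows from the standard second order sufficient condition at the unique solution \cite{Rockafellar}. The implication
$1\Rightarrow2$ was proved for an arbitrary closed convex set $K$ and an arbitrary solution $x^*$.
\end{remark}

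\section{The Limit of Smoothness}\label{SecLimit}

We now drop the requirement of stability and allow the formula to be chosen for each problem from a given sequence. We
find one problem that defeats the whole sequence. It has the form
\begin{equation}\label{test}
  \min\ a(x)+t\quad\text{subject to}\quad t\ge b(x)_+^\theta,\quad(x,t)\in A=[-1,1]^2,
\end{equation}
where $a,b$ are smooth, $|b|<1$, and $u_+=\max\{u,0\}$. The constraint is written as $(t,b(x))\in K$ with
$K=\{(t,u)\mid t\ge u_+^\theta\}$. If $\theta=1/d$ with an integer $d$, it may instead be written as the two inequalities
\begin{equation}\label{twoineq}
  -t\le0,\qquad b(x)-t^d\le0 .
\end{equation}
Everything below applies to either form. If the constraint value at $(x,t)$ is at distance $\delta$ from $K$, then
$b(x)_+^\theta\le t+2\delta+\delta^\theta$. As the point $(x,\max\{t,b(x)_+^\theta\})$ is feasible, the error bound of order
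$\theta$ holds. For $d=1$ the system \eqref{twoineq} satisfies the Mangasarian--Fromovitz condition everywhere.

\begin{theorem}\label{ThmLimit}
Let $0<\theta\le1$, and let $\Psi_1,\Psi_2,\dots$ be continuous formulas of orders $k_1,k_2,\dots$ with arbitrary numbers of
additional variables. There is a problem \eqref{test} with a unique solution, lying in the interior of $A$, that has the
following property. For every $i$, if the penalty function generated by $\Psi_i$ is exact, then there is no neighbourhood
of any of its global minimizers on which it is smoother than $(k_i+1)\theta$.
\end{theorem}

\begin{proof}
Let $X$ be the set of triples $\omega=(z,a,b)$ with $z\in(-1,1)$, $a,b\in C^\infty[-1,1]$ and $|b|<1$ such that $a-a(z)$ and
$b$ vanish to infinite order at $z$, and
\[
  a(x)+b(x)_+^\theta\ge a(z)\qquad\forall x\in[-1,1].
\]
This is a relatively open subset of a closed subset of a separable Fr\'echet space, hence a second countable Baire space.
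For $\omega\in X$, the problem \eqref{test} has the optimal value $a(z)$ and the solution $(z,0)$. The set of triples for
which the last inequality is strict whenever $|x-z|\ge1/j$ is open. It is also dense: add a small multiple of
$\exp(-(x-z)^{-2})$ to $a$. So the set $X_0$ of triples with a unique solution is residual.

Fix one formula, of order $k$, and put $s=(k+1)\theta$. Let $F_\omega$ be the penalty function that it generates. Let $Y$ be
the set of $\omega\in X_0$ for which $F_\omega$ is exact and is smoother than $s$ near some global minimizer. It suffices to
prove that $Y$ is meagre.

\emph{Step 1: open subsets of $X$ contain simple problems.} We claim that for every nonempty open set $O\subset X$ there
are open intervals $J\subset(-1,1)$ and $\Gamma\subset\R$ and a number $\varepsilon>0$ such that, for each $\alpha\in\Gamma$,
the set $O$ contains:
\begin{itemize}
\item[(a)] for each $x\in J$, a triple with $z=x$ and $a(z)=\alpha$;
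\item[(b)] for each polynomial $b_0$ of degree at most $k+1$ with $\max_{[-1,1]}|b_0|<\varepsilon$, a triple with $a=\alpha$
and $b=b_0$ on $J$;
\item[(c)] for each $p\in(-\varepsilon,\varepsilon)$, a triple with $a=\alpha$ and $b=p$ on $J$, and with
$a(z)=\alpha+p_+^\theta$.
\end{itemize}
Take $(z,a,b)\in O$. Let $\psi\colon\R\to[0,1]$ be smooth, equal to zero near the origin and to one outside $[-1,1]$.
Multiply $a-a(z)$ and $b$ by $\psi((x-z)/\delta)$. The new triple lies in $X$, because $\psi^\theta\ge\psi$. It tends to
$(z,a,b)$ as $\delta\to0$, because both functions vanish to infinite order at $z$. We may thus assume that $a=\alpha_0$ and
$b=0$ on an open interval $I_0\ni z$.

Choose a smooth function $\chi$ with values in $[0,1]$, supported in $I_0\setminus\{z\}$ and equal to one on an open
interval $J$ close to $z$. Put $a_\alpha=a+\alpha-\alpha_0$. The triples
\[
  (x,a_\alpha,b),\qquad(z,a_\alpha,b+\chi b_0),\qquad\big(z,\ a_\alpha+(1-\chi)p_+^\theta,\ b+\chi p\big)
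\]
belong to $X$ for small $b_0$ and $p$; for the last one use $\chi^\theta\ge\chi$. They lie in $O$ if $J$ is close to $z$ and
$|\alpha-\alpha_0|$ and $\varepsilon$ are small. This proves the claim.

\emph{Step 2: uniform bounds.} Suppose that $Y$ is not meagre. For $\omega\in Y$, the minimizer near which $F_\omega$ is
smoother than $s$ has the form $(z,0,\mu)$. By \eqref{littleo}, there are a compact interval $I\subset(-1,1)$ and a compact
box $V\subset\R^l$, both with rational vertices, and an integer $N$ such that:
\begin{itemize}
\item[(A)] $z\in I$, $F_\omega\ge a(z)$ on $I\times\{0\}\times V$, and $F_\omega(z,0,\mu)=a(z)$ for some $\mu\in V$;
\item[(B)] on $I\times\{0\}\times V$ one has $|F_\omega|\le N$ and $|\Delta_\tau^{k+2}F_\omega|\le N\tau^s$, whenever the nodes
of the difference lie in $I$;
\item[(C)] these differences are $o(\tau^s)$ uniformly.
\end{itemize}
There are countably many choices of $(I,V,N)$, so one choice serves a nonmeagre set $Y'\subset Y$. The union of the basic
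open sets in which $Y'$ is meagre cannot be dense in $X$. Hence there is a nonempty open set $O$ such that $Y'$ is
nonmeagre in every nonempty open subset of $O$. Since the formula is continuous and $V$ is compact, conditions (A) and (B)
are closed in $\omega$. They therefore hold on the whole of $O$.

Apply Step 1 to $O$. By (a) and (A), $J\subset I$. Let $\Phi_{\alpha,\mu}(x,q)$ be the value at $(x,0,\mu)$ of the penalty
function for the data $a\equiv\alpha$ and $b=q\in\Pi$. Properties (a), (c) and (A) show that for each
$(x_0,\alpha)\in J\times\Gamma$ there is $\mu^*\in V$ with
\begin{equation}\label{kink}
  \Phi_{\alpha,\mu^*}(x_0,0)=\alpha,\qquad
  \Phi_{\alpha',\mu^*}(x,p)\ge\alpha'+p_+^\theta\quad\forall x\in J,\ \alpha'\in\Gamma,\ |p|<\varepsilon .
\end{equation}
The equality uses the fact that $a-a(z)$ and $b$ have zero Taylor polynomials at $z$.

\emph{Step 3: the case $k\ge1$.} Put $\gamma_0=2^{-k-2}\varepsilon$. Choose $\eta\in(0,N]$ so small that the right-hand side of
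\eqref{transfer} is less than one. The set $O'=\{\omega\in O\mid(z,a(z))\in J\times\Gamma\}$ is open and nonempty. For an
integer $j\ge1$, consider the triples in $O'$ for which the differences in (B) are at most $\eta\tau^s$ in absolute value
whenever $\tau\le1/j$. These sets are closed in $O'$, and by (C) they cover $Y'\cap O'$. So one of them contains a nonempty
open set $O''$.

Apply Step 1 to $O''$, obtaining intervals $J''$ and $\Gamma''$. By (a), $J''\times\Gamma''\subset J\times\Gamma$. Fix
$(x_0,\alpha)\in J''\times\Gamma''$, take $\mu^*$ from \eqref{kink}, and put $\Phi=\Phi_{\alpha,\mu^*}$. Property (b) for $O$,
applied to $b_0=q+\gamma e_x$, and condition (B) give the first inequality in \eqref{twobounds}. Property (b) for $O''$,
applied to $b_0=q$, gives the second. By Lemma~\ref{LemTransfer}, the upper limit in \eqref{transfer} is less than one. By
\eqref{kink}, it is at least one. This is a contradiction.

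\emph{Step 4: the case $k=0$.} By (b), the set $O$ contains a triple for which $b$ has a simple zero $x_0\in J$ with
$a(x_0)\in\Gamma$. This property is open, so some $\omega\in Y'$ has it. Take $\mu^*$ from \eqref{kink} for the pair
$(x_0,a(x_0))$. As the formula has order zero, $F_\omega(x,0,\mu^*)\ge a(x)+b(x)_+^\theta$ near $x_0$, with equality at $x_0$.
The symmetric second difference of $F_\omega(\cdot,0,\mu^*)$ at $x_0$ is then at least $c\tau^\theta-O(\tau^2)$ with $c>0$.
This contradicts (C).
\end{proof}

In particular, no sequence of continuous formulas, whatever their orders, provides a $C^\infty$ exact penalty function for
all problems that satisfy the Mangasarian--Fromovitz condition.

\section{Exact Penalty Functions of Optimal Smoothness}\label{SecConstr}

We return to arbitrary sets $A$ and $K$. Fix $k\ge0$, $\theta\in(0,1]$ and $\lambda>0$, and put $s=(k+1)\theta$. Let
\[
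  H(u_0,u)=u_0+\lambda\dist(u,K)^\theta,\qquad\varphi_\lambda=H\circ G=f+\lambda\dist(g,K)^\theta .
\]
On the space $\mathcal J=\R^n\times\mathcal T_k$ define two continuous functions $E_1\le E_2$ by
\[
  E_i(x,q)=\min_{y\in A}\big\{H(q(y))+i\lambda^2|y-x|^s\big\},\qquad i=1,2 .
\]
Our formula will lie between them. In this section the constants $C$ may depend on $\lambda$, on $G$, and on a bounded
subset of $\mathcal J$ to which the points under consideration belong.

For $\xi=(x,q)$ and $\varepsilon\ge0$ put
\[
  B_\varepsilon(\xi)=\big\{(x',q')\bigm||x'-x|\le\varepsilon,\ |q'(y)-q(y)|\le\varepsilon(\varepsilon+|y-x|)^k\ \ \forall y\in\R^n\big\}.
\]
The set $B_1(0)$ is the unit ball of a norm on $\mathcal J$. The affine map
\[
  \Theta_{\xi,\varepsilon}(v,p)=\big(x+\varepsilon v,\ q+\varepsilon^{k+1}p((\cdot-x)/\varepsilon)\big)
\]
depends polynomially on $(\xi,\varepsilon)$ and sends $B_t(0)$ onto $B_{t\varepsilon}(\xi)$. Its Jacobian is $\varepsilon^Q$, where
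$Q$ depends only on $n$, $m$ and $k$. The triangle inequality gives
\begin{equation}\label{balls}
  \xi'\in B_\varepsilon(\xi)\ \Longrightarrow\ B_\delta(\xi')\subset B_{\varepsilon+\delta}(\xi)\ \text{ and }\ \xi\in B_{2\varepsilon}(\xi').
\end{equation}

Consider the jointly continuous functions
\[
  L(\xi,\varepsilon)=\max_{B_\varepsilon(\xi)}E_1,\qquad U(\xi,\varepsilon)=\min_{B_\varepsilon(\xi)}E_2 .
\]
Here $L(\xi,0)\le U(\xi,0)$, and $U$ is nonincreasing in $\varepsilon$. Adding the constant $(\delta^{k+1},0)$ to a polynomial
shows that $L(\xi,\varepsilon+\delta)\ge L(\xi,\varepsilon)+\delta^{k+1}$. So there is a unique $\rho(\xi)\ge0$ such that
\[
  L(\xi,\rho(\xi))=U(\xi,\rho(\xi))=:c(\xi).
\]
By this definition,
\begin{equation}\label{between}
  E_1\le c(\xi)\le E_2\quad\text{on }B_{\rho(\xi)}(\xi).
\end{equation}

\begin{lemma}\label{LemScale}
The functions $\rho$ and $c$ are continuous. If $\xi'\in B_\varepsilon(\xi)$, then
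\begin{equation}\label{rho}
  \rho(\xi)-\varepsilon\le\rho(\xi')\le\rho(\xi)+2\varepsilon ,
\end{equation}
and, for $\xi$ and $\varepsilon$ in bounded sets,
\begin{equation}\label{level}
  |c(\xi')-c(\xi)|\le C(\rho(\xi)+\varepsilon)^s .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{balls}, $L(\xi,\rho(\xi')+\varepsilon)\ge c(\xi')\ge U(\xi,\rho(\xi')+\varepsilon)$. Hence
$\rho(\xi)\le\rho(\xi')+\varepsilon$. Interchanging the points and using $\xi\in B_{2\varepsilon}(\xi')$ completes the proof of
\eqref{rho}. Consequently $\rho$ is continuous, and so is $c$.

Next let $\zeta'\in B_\delta(\zeta)$, where $\zeta=(z,p)$ and $\delta>0$ are bounded. Let $y$ attain the minimum defining
$E_2(\zeta)$, and put $t=|y-z|$. The function $H$ is $\theta$-H\"older on bounded sets. Using the same $y$ in $E_1(\zeta')$,
we get
\[
  E_1(\zeta')-E_2(\zeta)\le C\delta^\theta(\delta+t)^{k\theta}+\lambda^2(\delta+t)^s-2\lambda^2t^s .
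\]
The right-hand side is homogeneous of degree $s$ in $(\delta,t)$. For $\delta=1$ it tends to $-\infty$ as $t\to\infty$. Thus
$E_1(\zeta')-E_2(\zeta)\le C\delta^s$.

Put $R=\rho(\xi)+3\varepsilon$. By \eqref{balls} and \eqref{rho}, both $c(\xi)$ and $c(\xi')$ lie in $[U(\xi,R),L(\xi,R)]$. Any
two points $\zeta,\zeta'\in B_R(\xi)$ satisfy $\zeta'\in B_{3R}(\zeta)$. So this interval has length at most $CR^s$.
\end{proof}

Fix a smooth function $\chi\colon\mathcal J\to[0,1]$ supported in $B_1(0)$ and equal to one on $B_{1/2}(0)$. Put
\[
  w(\xi,\zeta)=\chi\big(\Theta_{\zeta,\rho(\zeta)/4}^{-1}(\xi)\big)\quad\text{if }\rho(\zeta)>0,
\]
and $w(\xi,\zeta)=0$ otherwise. If $w(\cdot,\zeta)$ or one of its derivatives is nonzero at $\xi$, then
$\xi\in B_{\rho(\zeta)/4}(\zeta)$. In this case \eqref{balls} and \eqref{rho} give
\begin{equation}\label{support}
  \tfrac23\rho(\xi)\le\rho(\zeta)\le\tfrac43\rho(\xi),\qquad\zeta\in B_{\rho(\xi)}(\xi).
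\end{equation}
Conversely, if $\rho(\xi)>0$ and $\zeta\in B_{\rho(\xi)/20}(\xi)$, then $\xi\in B_{\rho(\xi)/10}(\zeta)\subset B_{\rho(\zeta)/8}(\zeta)$,
and so $w(\xi,\zeta)=1$. Hence $\int w(\xi,\zeta)\,d\zeta\ge\rho(\xi)^Q/C$, where $d\zeta$ is Lebesgue measure. Define
\[
  \Psi_\lambda(\xi)=\frac{\int c(\zeta)w(\xi,\zeta)\,d\zeta}{\int w(\xi,\zeta)\,d\zeta}\quad\text{if }\rho(\xi)>0,\qquad
  \Psi_\lambda(\xi)=c(\xi)\quad\text{if }\rho(\xi)=0,
\]
and put $F_\lambda(x)=\Psi_\lambda(x,T_xG)$.

\begin{theorem}\label{ThmConstr}
The function $\Psi_\lambda$ is a continuous formula of order $k$ without additional variables. For every $G$ and every
$\lambda>0$, the function $F_\lambda$ has smoothness $s=(k+1)\theta$ on $\R^n$. Moreover, for every bounded set $D\supset A$ and
all sufficiently large $\lambda$,
\begin{equation}\label{sandwich}
  F_\lambda\le\varphi_\lambda\ \text{ on }A,\qquad
  F_\lambda(x)\ge\min_{y\in A}\Big\{\varphi_\lambda(y)+\frac{\lambda^2}2|y-x|^s\Big\}\ \text{ on }D .
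\end{equation}
\end{theorem}

\begin{proof}
By \eqref{between}, $E_1\le\Psi_\lambda\le E_2$. On the open set $\{\rho>0\}$ the function $\Psi_\lambda$ is infinitely
differentiable, since \eqref{support} permits differentiation under the integrals. At the remaining points $E_1=E_2$. So
$\Psi_\lambda$ is continuous.

Taking $y=x$ in $E_2$ gives the first inequality in \eqref{sandwich}. For $x\in D$ and $y\in A$, Taylor's formula gives
\[
  |H(T_xG(y))-\varphi_\lambda(y)|\le M(1+\lambda)|y-x|^s,
\]
where $M$ does not depend on $\lambda$. Together with $\Psi_\lambda\ge E_1$, this proves the second inequality as soon as
$M(1+\lambda)\le\lambda^2/2$.

It remains to prove smoothness. We work in a fixed ball of $\R^n$ and write $\xi(x)=(x,T_xG)$, $\varrho(x)=\rho(\xi(x))$ and
$\bar c(x)=c(\xi(x))$. Differentiation of the Taylor polynomial with respect to its centre gives
\begin{equation}\label{centre}
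  \frac{\partial}{\partial x_i}T_xG(y)=\frac1{k!}D^k\partial_iG(x)[y-x]^k .
\end{equation}
Therefore $\xi(x')\in B_{C|x'-x|}(\xi(x))$. By Lemma~\ref{LemScale}, the function $\varrho$ is Lipschitz, with a constant
$\ell>0$, and
\begin{equation}\label{cbar}
  |\bar c(x')-\bar c(x)|\le C(\varrho(x)+|x'-x|)^s .
\end{equation}

Fix $\zeta=(z,p)$ with $\sigma=\rho(\zeta)/4>0$. By \eqref{centre},
\[
  \frac{\partial}{\partial x_i}\Theta_{\zeta,\sigma}^{-1}(\xi(x))=
  \frac1\sigma\Big(\mathbf e_i,\ \frac1{k!}D^k\partial_iG(x)\Big[\,\cdot-\frac{x-z}\sigma\Big]^k\Big),
\]
where $\mathbf e_i$ is the $i$-th coordinate vector. For $|x-z|\le\sigma$ and bounded $\sigma$, the $j$-th derivative of
$\Theta_{\zeta,\sigma}^{-1}(\xi(x))$ is thus bounded by $C_j\sigma^{-j}$, $j\ge1$. The chain rule and \eqref{support} give
\[
  |D_x^jw(\xi(x),\zeta)|\le C_j\varrho(x)^{-j},\qquad j\ge0 .
\]
These derivatives vanish unless $\zeta\in B_{\varrho(x)}(\xi(x))$. This set has measure $C\varrho(x)^Q$, and on it
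$|c(\zeta)-\bar c(x)|\le C\varrho(x)^s$ by \eqref{level}. For a fixed $x$ with $\varrho(x)>0$, subtract the constant $\bar c(x)$
from $c(\zeta)$ in the quotient defining $F_\lambda$. At $x$, the $j$-th derivatives of the numerator and the denominator are
then $O(\varrho^{Q+s-j})$ and $O(\varrho^{Q-j})$, while the denominator is at least $\varrho^Q/C$. Hence
\begin{equation}\label{derivs}
  |F_\lambda(x)-\bar c(x)|\le C\varrho(x)^s,\qquad|D^jF_\lambda(x)|\le C_j\varrho(x)^{s-j}\quad(j\ge1).
\end{equation}

Write $s=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. If $\varrho(z)=0$, then $\varrho(x)\le\ell|x-z|$. So \eqref{cbar} and
\eqref{derivs} give $|F_\lambda(x)-F_\lambda(z)|\le C|x-z|^s$. By induction on $j=1,\dots,r$, the derivative $D^jF_\lambda$ exists
and vanishes at all such points $z$, and $|D^jF_\lambda(x)|\le C|x-z|^{s-j}$. Thus $F_\lambda\in C^r$.

Finally, let $\delta=|x-x'|>0$ and $\varrho(x)\ge\varrho(x')$. If $\varrho(x)\ge2\ell\delta$, then $\varrho\ge\ell\delta$ on the segment
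$[x,x']$, and \eqref{derivs} with $j=r+1$ gives
\[
  |D^rF_\lambda(x)-D^rF_\lambda(x')|\le C\delta\cdot\delta^{\alpha-1}=C\delta^\alpha .
\]
If $\varrho(x)<2\ell\delta$ and $r\ge1$, then both derivatives are bounded by $C\delta^\alpha$. If $\varrho(x)<2\ell\delta$ and $r=0$, the
same estimate follows from \eqref{cbar} and \eqref{derivs}.
\end{proof}

\begin{corollary}\label{CorExact}
The function $F_\lambda$ is exact for all sufficiently large $\lambda$ if and only if the calmness condition \eqref{calm} holds.
In particular, it is exact for all large $\lambda$ under the error bound \eqref{EB}. Furthermore, let $x^*\in\Omega$ be a local
minimizer of $\varphi_\sigma$ on $A$ for some $\sigma$. Then, for all large $\lambda$, it is an unconstrained local minimizer of
$F_\lambda$, and $F_\lambda(x^*)=f(x^*)$.
\end{corollary}

\begin{proof}
By \eqref{sandwich}, for large $\lambda$ the functions $F_\lambda$ on $D$ and $\varphi_\lambda$ on $A$ have the same minimum value
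and the same minimizers. Next,
\[
  \min_A\varphi_\sigma=\inf_p\big(h(p)+\sigma|p|^\theta\big).
\]
So \eqref{calm} is equivalent to $\min_A\varphi_\sigma=f^*$. In this case, for $\lambda>\sigma$ the minimizers of $\varphi_\lambda$ on $A$
are precisely the solutions of $(\mathcal P)$. This proves the global statement.

Suppose now that $\varphi_\sigma(y)\ge f(x^*)$ for all $y\in A$ with $|y-x^*|\le2\delta$. For $|x-x^*|\le\delta$ and large $\lambda$,
\eqref{sandwich} gives
\[
  F_\lambda(x)\ge\min\big\{f(x^*),\ \min_Af+\lambda^2\delta^s/2\big\}=f(x^*)\ge F_\lambda(x^*).\qedhere
\]
\end{proof}

\begin{remark}
The constraint $x\in A$ can be removed as well. Let $\psi\colon\R^n\to[0,1]$ be smooth, compactly supported and equal to one
near $A$. Apply \eqref{sandwich} with $D$ equal to the support of $\psi$. Under \eqref{calm} and for large $\lambda$, the global
minimizers of $\psi F_\lambda+(1-\psi)(\lambda+|x|^2)$ on the whole of $\R^n$ are precisely the solutions of $(\mathcal P)$.
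\end{remark}

Theorems~\ref{ThmLimit} and~\ref{ThmConstr} and Corollary~\ref{CorExact} together answer the question of
Section~\ref{SecQuestion}.

\begin{corollary}
For smooth problems with an error bound of order $\theta$, the optimal smoothness of exact penalty functions generated by a
sequence of continuous formulas of order $k$ is $(k+1)\theta$, with or without additional variables.
\end{corollary}

For analytic constraints no qualification is needed at all.

\begin{corollary}
Let $g$ be real analytic, and let $A$ and $K$ be semialgebraic. Then for every integer $r$ there are $k$ and $\theta$ such that
$F_\lambda$ is of class $C^r$ and is exact for all large $\lambda$.
\end{corollary}

\begin{proof}
The functions $\dist(x,\Omega)$ and $\dist(g(x),K)$ are continuous and subanalytic on the compact set $A$, and they have the
same zeros. The \L ojasiewicz inequality \cite[Theorem~6.4]{BM} therefore gives \eqref{EB} for some $\theta\in(0,1]$. It
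remains to choose $k$ with $(k+1)\theta>r$.
\end{proof}

Theorem~\ref{ThmConstr} shows what information about the data suffices, but it does not give a practical algorithm. The
function $F_\lambda$ may have additional stationary points, and its evaluation involves global optimization of polynomial
models. Without additional variables, a difficulty of the latter kind is unavoidable for every smoothness $s>2$. To see
this, consider the problems
\begin{equation}\label{minimax}
  \min t\quad\text{subject to}\quad q_i(x)\le t\ \ (i=1,\dots,m),\quad(x,t)\in A=[-1,1]^{n+1},
\end{equation}
where the $q_i$ are quadratic polynomials with rational coefficients in $[-1,1]$. These inequalities satisfy the
Mangasarian--Fromovitz condition.

\begin{proposition}
Fix $\alpha\in(0,1]$ and a polynomial $\pi$. Suppose that to each problem \eqref{minimax} one assigns, in any way, an exact
function $F(x,t)$ whose Hessian is $\alpha$-H\"older on $A$ with constant at most $2^{\pi(n+m)}$. If $F$ can be evaluated at
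rational points to within $2^{-j}$ in time polynomial in $j$ and the bit size of the problem and the point, then
$\mathrm P=\mathrm{NP}$.
\end{proposition}

\begin{proof}
Take an instance of 3-SAT with $n$ variables and three distinct variables in each clause, and a rational
$\delta\in(0,1/(2n))$. As the $q_i$ use the functions $\pm(x_i^2-\delta^2)$ and, for each clause,
$-\delta(\ell_1+\ell_2+\ell_3)-\delta^2$. Here $\ell_j$ is $x_i$ for a positive literal and $-x_i$ for a negative one.

Always $0\le f^*\le\delta^2$, so the solutions lie in the ball $B\subset A$ of radius $2n\delta$ centred at the origin. Hence
$f^*=\min_BF$. If the instance is satisfiable, a point with $x_i=\pm\delta$ gives $f^*=0$. Otherwise $f^*\ge\delta^2/2$. Indeed,
$\max_iq_i(x)<\delta^2/2$ would force $|x_i|>0.7\delta$ for all $i$, and a clause falsified by the signs of the $x_i$ would give
a value greater than $\delta^2$.

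Evaluate $F$ to within $\delta^3$ at the points $0$, $\pm\delta\mathbf e_i$ and $\delta(\mathbf e_i+\mathbf e_j)$, $i<j$. By Taylor's
formula, the quadratic interpolant of these values differs from $F$ on $B$ by at most
$\mathrm{poly}(n)\,2^{\pi(n+m)}\delta^{2+\alpha}$. This is less than $\delta^2/10$ for some $\delta$ of polynomial bit size. The
minimum of a quadratic function on a ball can be approximated to within $\varepsilon$ in time polynomial in the input size and
$\log(1/\varepsilon)$ \cite{Vavasis,Ye}. Taking $\varepsilon=\delta^2/10$ decides satisfiability.
\end{proof}

\end{document}
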